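# Supervised Learning of Dynamic Networks Under the Small Gain Condition: A Power Law for the Optimal Error Energy

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the least prediction-error energy that a causal training algorithm, with unlimited computation, can guarantee for a recurrent network with hidden neurons. The network has $M$ neurons, $M$ bounded inputs, and one observed output. The absolute weights entering each neuron sum to at most one, and the feedback weights contribute at most $\theta<1$. For smooth odd activations of slope at most one, the error energy can be held to $O(\ln^2M)$ plus an absolute constant times the noise energy. For the rectifier $\max(z,\lambda z)$, $0\le\lambda<1$, this fails at every positive feedback gain. For large $M$, the optimal noise-free energy then lies between $M^{c\nu^2}$ and $M^{C\nu^2\ln(2/\nu)}$, where $\nu=\min\{1,(1-\lambda)\theta/(1-\theta)\}$ and $c,C$ are absolute constants. The lower bound holds even if only the polarities of the input wires are unknown. If the inputs are known in advance, an energy polylogarithmic in the size and the record length is again attainable.**

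***Index Terms*—Dynamic networks, error energy, $l_2$-stability, online learning, robust algorithm, sequential complexity, small gain theorem.**

## I. Introduction

A training algorithm is robust when its error energy is bounded by a fixed charge for the unknown weights plus a multiple of the noise energy. Rupp and Sayed [1] used the small gain theorem to obtain such bounds for a perceptron and for one neuron with output feedback, complementing the linear theory of [2]. For several neurons they could point only to a local analysis. This leaves a basic question: does weak feedback make a large network about as easy to train as one neuron?

There are reasons to expect that it does. For one neuron with $M$ bounded inputs and weights of unit $l_1$-norm, the charge is $O(\ln M)$ [3]. With independent samples, the size of a norm-bounded network also enters only logarithmically [4], [5].

Less is known for arbitrary input sequences. The bound of Rakhlin, Sridharan, and Tewari [6] loses a factor of order $\ln^{3/2}n$ per layer over $n$ samples, and they ask whether such factors can be removed. Block, Dagan, and Rakhlin [7] remove them for classes whose dimension at scale $\delta$ is $O(\delta^{-p})$ with $p<2$, which does not hold uniformly in the size of a network. Doron-Arad, Mehalel, and Mossel [8] obtain a noise-free energy $O(k^2\ln^4M)$ for one hidden layer of $k$ rectifiers. These results do not decide the recurrent case, where the unrolled depth is unbounded.

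We establish three facts under a row-sum small gain condition.

1) For smooth odd activations, the charge is polylogarithmic in the size.
2) For rectifiers, it is a power of the size, however weak the feedback or the corner. We determine the exponent up to a constant and a logarithmic factor.
3) On records of polynomial length, the power law disappears when the inputs are known in advance.

To our knowledge, the last two facts give the first polynomial separation between the sequential and statistical complexities of these networks. The lower bound comes from a circuit that can be substituted into itself, doubling the unavoidable error energy each time. The upper bounds come from a small gain argument in which the quantity traveling around the loop is the complexity of a class of signals.

### A. Notation

Boldface letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between lines, and $C_\theta$ denotes a constant depending on $\theta$. We write $\delta_k=2^{-k}$ and assume $M\ge2$.

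## II. The Dynamic Network

Consider the network

$$\mathbf h_i=f[\mathbf A\mathbf h_{i-1}+\mathbf B\mathbf x_i],\qquad y(i)=\mathbf c\,\mathbf h_i,\qquad \mathbf h_{-1}=\mathbf 0, \tag{1}$$

with $\mathbf h_i\in\mathbb R^M$ and $\mathbf x_i\in[-1,1]^M$. The known activation $f$ acts entrywise, is 1-Lipschitz, and satisfies $f(0)=0$. The rows $\mathbf a_j,\mathbf b_j$ of $\mathbf A,\mathbf B$ and the read-out $\mathbf c$ are unknown and obey

$$\|\mathbf a_j\|_1\le\theta,\qquad \|\mathbf a_j\|_1+\|\mathbf b_j\|_1\le1,\qquad \|\mathbf c\|_1\le1, \tag{2}$$

where $0<\theta<1$. All signals then lie in $[-1,1]$, and differences between states contract by $\theta$ per step in the maximum norm.

### A. Error Measures

The reference signal is $d(i)=y(i)+v(i)$. A causal algorithm forms $\hat y(i)$ from $\mathbf x_0,\dots,\mathbf x_i$ and $d(0),\dots,d(i-1)$. It need not be efficient or produce weight estimates. It *attains* $(E,\gamma^2)$ if

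$$\sum_{i=0}^N|y(i)-\hat y(i)|^2\le E+\gamma^2\sum_{i=0}^N|v(i)|^2 \tag{3}$$

for all networks (1)–(2), inputs, noises, and $N$. For a randomized algorithm, the left side is replaced by its expectation.

### B. Robustness Results

*Theorem 1:* Let $f$ be odd, with $|f'|\le1$ and $|f''|\le\beta$. Then $(C_{\theta,\beta}\ln^2M,\ C)$ is attainable.

This covers the symmetric sigmoid, scaled to unit slope. For the main result, let

$$f(z)=\max(z,\lambda z),\quad 0\le\lambda<1,\qquad \kappa=1-\lambda,\qquad \nu=\min\Big\{1,\frac{\kappa\theta}{1-\theta}\Big\}. \tag{4}$$

*Theorem 2:* For the activation (4) and all $M\ge M_0(\theta,\lambda)$, the following hold.

a) Every causal algorithm has expected error energy at least $M^{c\nu^2}$ on some noise-free record of length at most $M$. This remains true if $\mathbf A$ and $\mathbf c$ are known and $\mathbf B$ is known up to the signs of its columns.

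b) The pair $(M^{C\nu^2\ln(2/\nu)},\ C)$ is attainable.

*Theorem 3:* If $\mathbf x_0,\dots,\mathbf x_N$ are supplied in advance, then, for any activation allowed in (1), some algorithm satisfies (3) with $E=C_\theta\ln M\,\ln^3(N+2)$ and $\gamma^2=C$.

## III. An Energy-Multiplying Circuit

This section proves Theorem 2a). We first prepare three ingredients.

### A. Computing an Absolute Value

Let $z$ be a combination of neuron outputs whose coefficients have $l_1$-norm at most one. Consider the chain

$$p_0=0,\qquad p_{j+1}=f[\theta^2p_j+\theta(1-\theta)z],$$

whose neurons satisfy (2). Evaluating it for each sign of $z$ gives

$$\frac{p_n(z)+p_n(-z)}2=\chi_n|z|,\qquad \chi_n=\frac{\theta(1-\theta)}2\sum_{j<n}\theta^{2j}(1-\lambda^{j+1}). \tag{5}$$

As $n\to\infty$,

$$\chi_n\to\frac{\kappa\theta}{2(1+\theta)(1-\lambda\theta^2)}\ge\frac{\kappa\theta}{4[2(1-\theta)+\kappa\theta]}\ge\frac\nu{12}.$$

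Fix $n_0=n_0(\theta,\lambda)$ so that $\chi=\chi_{n_0}\ge\nu/13$.

### B. Using the Same Energy Many Times

Take a complete binary tree with $m=2^K$ leaves. Attach a bit $s_\tau=\pm1$ to each internal node, and order these bits by increasing height. Define $\mathbf w\in\{\pm1\}^m$ by assigning to each leaf the product of the bits at which its path from the root turns right.

On the leaves below a node $\tau$ of height $k$, the vector $\mathbf w$ equals $\pm(\mathbf w_L,s_\tau\mathbf w_R)$. The sign vectors $\mathbf w_L,\mathbf w_R$ depend only on bits below $\tau$. Let $\mathbf g_\tau^\pm=2^{-k/2}(\mathbf w_L,\pm\mathbf w_R)$, extended by zeros. These unit vectors are determined by earlier bits, and

$$\frac{|\mathbf w^T\mathbf g_\tau^+|-|\mathbf w^T\mathbf g_\tau^-|}{\sqrt m}=\omega_\tau s_\tau,\qquad \omega_\tau=\sqrt{2^k/m}. \tag{6}$$

There are $m/2^k$ nodes of height $k$, so

$$\sum_\tau\omega_\tau^2=K. \tag{7}$$

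The absolute values conceal the overall sign of each block. Every level of the tree can therefore reuse the full energy of $\mathbf w/\sqrt m$.

### C. Inner Products as Averages

A neuron obeying (2) forms averages, so the inner products in (6) must be written as averages of bounded terms. The next lemma is a discretized form of a known route from Kashin's theorem to Grothendieck's inequality; see [9].

*Lemma 1:* There is an absolute $c_0>0$ with the following property. For every $m$ there are an integer $m'$, with $m\le m'\le Cm^3$, and maps $\boldsymbol\varphi$ into $\{\pm1\}^{m'}$ and $\boldsymbol\psi$ into $[-1,1]^{m'}$ such that

$$\frac1{m'}\boldsymbol\varphi(\mathbf w)^T\boldsymbol\psi(\mathbf g)=c_0\frac{\mathbf w^T\mathbf g}{\sqrt m} \tag{8}$$

for all $\mathbf w\in\{\pm1\}^m$ and all unit vectors $\mathbf g\in\mathbb R^m$.

*Proof:* Kashin's theorem [10, Ch. 6] provides an absolute $c_1\in(0,1)$ such that, with probability above $1/2$, every vector $\mathbf u$ of a uniformly random $2m$-dimensional subspace of $\mathbb R^{3m}$ satisfies $\|\mathbf u\|_1\ge c_1\sqrt m\|\mathbf u\|$. Hence there is an orthogonal matrix $[\mathbf Q_0\ \mathbf Q_1\ \mathbf Q_2]$, with blocks of $m$ columns, such that the ranges of both $[\mathbf Q_0\ \mathbf Q_1]$ and $[\mathbf Q_0\ \mathbf Q_2]$ have this property.

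Put $R=\lceil7m/c_1\rceil$. Round the entries of $[\mathbf Q_0\ \mathbf Q_1]$ to the nearest multiples of $1/R$, obtaining $\mathbf G=[\mathbf G_0\ \mathbf G_1]$. The rounding error has Frobenius norm at most $\sqrt6\,m/(2R)$. Thus $\|\mathbf G\mathbf y\|_1\ge(c_1/2)\sqrt m\|\mathbf y\|$ for all $\mathbf y$. By the Hahn–Banach theorem, each unit $\mathbf g$ admits a vector $\mathbf u$ with

$$\mathbf G_0^T\mathbf u=\mathbf g,\qquad \mathbf G_1^T\mathbf u=\mathbf 0,\qquad \|\mathbf u\|_\infty\le\frac2{c_1\sqrt m}.$$

The same duality, applied to $[\mathbf Q_0\ \mathbf Q_2]$, gives for each $\mathbf w$ a vector $\mathbf u'=\mathbf Q_0\mathbf w+\mathbf Q_1\mathbf y$ with $\|\mathbf u'\|_\infty\le1/c_1$. In particular, $\|(\mathbf w,\mathbf y)\|_1\le\sqrt6\,m/c_1$. Round $\mathbf y$ to $\tilde{\mathbf y}\in R^{-1}\mathbb Z^m$ and set $\mathbf t=\mathbf G_0\mathbf w+\mathbf G_1\tilde{\mathbf y}$. Then

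$$\mathbf t\in R^{-2}\mathbb Z^{3m},\qquad \mathbf t^T\mathbf u=\mathbf w^T\mathbf g,\qquad \|\mathbf t-\mathbf u'\|_\infty\le\frac{\sqrt6\,m/c_1+m}{2R}<1.$$

With $H=\lceil2/c_1\rceil$, each entry of $\mathbf t/H$ is therefore an average of $2HR^2$ signs. Let $\boldsymbol\varphi(\mathbf w)$ list these signs. Let $\boldsymbol\psi(\mathbf g)$ repeat each entry of $(c_1\sqrt m/2)\mathbf u$ the same number of times. Then (8) holds with $m'=6mHR^2$ and $c_0=c_1/(6H)$. ∎

### D. Registers

A *register* with amplitudes $\varepsilon_1,\dots,\varepsilon_T$ is a fixed acyclic network obeying (2), together with a rule that sets the polarities of its input wires from a stored word $\mathbf s\in\{\pm1\}^T$. It must have the following reading property. For every $t$, every prefix $s_1,\dots,s_{t-1}$, and every $a\in[-1,1]$, some constant input produces the settled output $a\varepsilon_ts_t$, whatever $s_t,\dots,s_T$ are. The *energy* of the register is $\sum_t\varepsilon_t^2$.

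The circuit $(f[s_1x]-f[-s_1x])/2$ is a two-neuron register with $T=1$ and energy at least $1/4$.

*Lemma 2:* From a register with $S$ neurons and $T$ bits, one can build a register with $2m'S+4n_0$ neurons and $(m-1)T$ bits whose energy is $K(c_0\chi/2)^2$ times as large.

*Proof:* Split the new word into $T$ consecutive groups of $m-1$ bits. Group $t$ defines a vector $\mathbf w_t$ as in Section III-B. Form two banks of $m'$ copies of the old register, each copy having its own input wires. In both banks, copy $j$ stores

$$\big(\varphi_j(\mathbf w_1),\dots,\varphi_j(\mathbf w_T)\big).$$

Let $z^+$ and $z^-$ be the average outputs of the two banks. By (5), four chains and a read-out of unit $l_1$-norm produce $(\chi/2)(|z^+|-|z^-|)$.

Suppose bit $s_\tau$ of group $t$ is to be read with coefficient $a\ge0$. The preceding bits determine $\mathbf w_1,\dots,\mathbf w_{t-1}$, and hence the first $t-1$ bits of every copy. They also determine $\mathbf g_\tau^\pm$. Read bit $t$ of copy $j$ in bank $\pm$ with coefficient $a\psi_j(\mathbf g_\tau^\pm)$. By (8),

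$$z^\pm=a\varepsilon_tc_0\,\mathbf w_t^T\mathbf g_\tau^\pm/\sqrt m.$$

By (6), the output is $a(c_0\chi/2)\varepsilon_t\omega_\tau s_\tau$. For $a<0$, use $|a|$ and exchange $\mathbf g_\tau^+$ with $\mathbf g_\tau^-$. The energy follows from (7). ∎

### E. Proof of Theorem 2a)

Choose $K=\lceil8/(c_0\chi)^2\rceil$. Lemma 2 then at least doubles the energy, while $\log_2(2m')\le C/\nu^2$. Apply it $L$ times to the two-neuron register. The result has energy at least $2^L/4$, depth $n_0L+1$, and $(m-1)^L$ bits. It has $(2m')^L$ input wires and at most $(4n_0+2)(2m')^L-4n_0$ neurons.

Transients might disclose bits early, so we gate the register's output $F$. Add two inputs $x^\pm$ and two neurons, and let the network output be

$$\tfrac12\Big(f\big[\tfrac\theta2F+\tfrac12x^+\big]-f\big[\tfrac\theta2F+\tfrac12x^-\big]\Big).$$

This is zero when $x^+=x^-=0$. It equals $\kappa\theta F/4+(1+\lambda)/4$ when $x^\pm=\pm1$.

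Draw the stored word uniformly, and read its bits in order with $a=1$. Hold each input for $n_0L+2$ steps, opening the gate only at the last step. When bit $t$ is about to appear, everything the algorithm has seen is a function of $s_1,\dots,s_{t-1}$. Its mean-square error at that step is therefore at least $(\kappa\theta\varepsilon_t/4)^2$. The total is at least $(\kappa\theta)^22^L/64$ on average, and hence for some word.

Take the largest $L$ with $(4n_0+2)(2m')^L\le M$, and pad the network with zero weights. The record length $(m-1)^L(n_0L+2)$ is at most $M$, and $L\ge c\nu^2\log_2M-C_{\theta,\lambda}$. The claim follows for large $M$. ∎

## IV. From Dimension to $l_2$-Stability

We turn to the upper bounds. Each network defines a function of the input history $\xi=(\mathbf x_0,\dots,\mathbf x_i)$. Let $\mathcal Y$ be the class of these functions.

The sequential fat-shattering dimension $D_\delta(\mathcal G)$ of a class $\mathcal G$ is defined recursively [6]. It is $-1$ for the empty class and at least $0$ otherwise. It is at least $D+1$ if, for some $\xi$ and $r$, both subclasses $\{g(\xi)\ge r+\delta\}$ and $\{g(\xi)\le r\}$ have dimension at least $D$.

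Dimension $D$ yields $2^D$ functions at mutual uniform distance at least $\delta$. Hence $D_\delta$ is at most the binary logarithm of the size of any uniform $\delta/3$-cover. Rounding all weights in (1) toward zero on a grid of spacing $\epsilon$ changes the output by at most $3M\epsilon/(1-\theta)$. It follows that

$$D_\delta(\mathcal Y)\le C_\theta M^2\ln(2M/\delta),\qquad 0<\delta\le1. \tag{9}$$

### A. Two Forecasting Devices

The first device is the real-valued form of Littlestone's rule [6], [11]. Let $\mathcal V$ be a nonempty bounded class with $D_\delta(\mathcal V)=D<\infty$. Given $\xi$, let $r^*$ be the supremum of those $r$ for which $\{g\in\mathcal V:g(\xi)\ge r\}$ has dimension $D$. Define the *forecast* $p_{\mathcal V}=r^*-\delta/2$. Both subclasses

$$\{g(\xi)\ge p_{\mathcal V}+\delta\},\qquad\{g(\xi)\le p_{\mathcal V}-\delta\} \tag{10}$$

have dimension below $D$. For the first this is the definition of $r^*$. For the second it holds because $\{g(\xi)\ge p_{\mathcal V}\}$ has dimension $D$.

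The second device *merges* forecasts $p_1,\dots,p_k$ of a number $z\in[-1,1]$. Put $\bar p_0=0$, and let $\bar p_j$ be the projection of $p_j$ onto $[\bar p_{j-1}-\delta_{j-1},\bar p_{j-1}+\delta_{j-1}]$. Call level $j$ *wrong* if $|z-p_j|>\delta_j$. Before the first wrong level, induction gives $|z-\bar p_j|\le\delta_j$. All moves after level $j$ total at most $2\delta_j$. Thus

$$|z-\bar p_k|\le\begin{cases}6\delta_j&\text{if $j$ is the first wrong level,}\\ \delta_k&\text{if no level is wrong.}\end{cases} \tag{11}$$

This also holds in the limit $k=\infty$, with $\delta_\infty=0$.

### B. A Robust Algorithm

*Lemma 3:* For any class $\mathcal G$ bounded by one, some algorithm satisfies (3) for all targets in $\mathcal G$, with

$$E=180\sum_{k\ge1}\delta_k^2D_{\delta_k/3}(\mathcal G),\qquad\gamma^2=2592.$$

*Proof:* We may assume the sum is finite. We use the splitting technique of [12]. At scale $\delta$, keep a weighted list of subclasses, initially $\mathcal G$ with weight one. Predict a weighted median $p$ of their forecasts.

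If $d(i)>p+2\delta$, split every member $\mathcal V$ with $p_{\mathcal V}\le p$ into itself and the first subclass in (10). Give each part a quarter of the old weight, and discard empty classes. Act symmetrically if $d(i)<p-2\delta$. Each such update multiplies the total weight by at most $3/4$.

Follow one line of descent, choosing the restricted subclass when $|v(i)|\le\delta$ and the unrestricted one otherwise. It always contains the target. Its weight is therefore at least $4^{-(D_\delta+n_\delta)}$, where $n_\delta$ counts the times with $|v(i)|>\delta$. So there are at most $5(D_\delta+n_\delta)$ updates, and $|y(i)-p|>3\delta$ at most $5D_\delta+6n_\delta$ times.

Run this scheme with $\delta=\delta_k/3$ for every $k\ge1$, and merge the predictions. The result follows from (11) and $\sum_k\delta_k^2\mathbf 1\{\delta_k<3|v|\}\le12v^2$. ∎

By (9), the scales $\delta_k<1/M$ contribute at most $C_\theta\ln M$ when $\mathcal G=\mathcal Y$. It remains to control the coarser scales.

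## V. A Feedback Analysis of Complexity

### A. The Quantity in the Loop

An *experiment* of length $n$ for $\mathcal G$ consists of a finite probability space, a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$, a random $g\in\mathcal G$, and $\mathcal F_{t-1}$-measurable points $\xi_t$. Write $z_t=g(\xi_t)$ and $\Delta_t=\mathbb E[z_t|\mathcal F_t]-\mathbb E[z_t|\mathcal F_{t-1}]$. For $0\le\alpha\le1/4$, define

$$\Gamma_\alpha(\mathcal G)=\sup\ n^{-1/2-\alpha}\,\mathbb E\sum_{t=1}^n|\Delta_t|,$$

where the supremum is over all lengths and experiments. This is a version of the maximal variation of a martingale [13]. We need four properties.

*1) Algebra.* The functional $\Gamma_\alpha$ is monotone, absolutely homogeneous, and subadditive over sums of classes. It is unchanged by taking convex hulls, since a component of a mixture can be drawn at random without altering any $\Delta_t$. If $\mathcal G=-\mathcal G$, a one-step experiment shows that $\mathcal G$ is bounded by $\Gamma_\alpha(\mathcal G)$.

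*2) Linear combiners.* Let $\mathcal L$ consist of the functions $\mathbf b\mathbf x_i$ with $\|\mathbf b\|_1\le1$. Then

$$\Gamma_\alpha(\mathcal L)\le\sqrt{2\ln2M}. \tag{12}$$

Indeed, we may take $g$ among the $2M$ extreme points. Pinsker's inequality and the chain rule for information then give $\mathbb E\sum\Delta_t^2\le2\ln2M$.

*3) Dimension.* Descending a shattered tree at random gives $|\Delta_t|\ge\delta/2$ at every step. Therefore

$$D_\delta(\mathcal G)\le\big(2\Gamma_\alpha(\mathcal G)/\delta\big)^q,\qquad q=\frac2{1-2\alpha}\in[2,4]. \tag{13}$$

*4) Selected times.* If $I_t\in\{0,1\}$ is $\mathcal F_{t-1}$-measurable and $\mathbb E\sum I_t=r$, then

$$\mathbb E\sum_tI_t|\Delta_t|\le8\,\Gamma_\alpha(\mathcal G)\,r^{1/2+\alpha}. \tag{14}$$

To see this, take the selected times in consecutive groups of $\lceil r\rceil$, and compress each gap between selected times into one step. Conditional on being reached, a group is an experiment of length $2\lceil r\rceil$. The expected number of groups reached is at most $2$ if $r\ge1$, and equals $r$ if $r<1$.

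### B. Side Information

The next lemma describes $z_1,\dots,z_n$ by short messages. Correcting a forecaster only at random times is an idea from [7]. Here we also need the exceptional errors to be rare.

*Lemma 4:* Let $\mathcal G$ be bounded by one, with all $D_\delta$ finite. Fix an experiment, an integer $J$, and $0<\eta\le1/4$. After independent randomness is adjoined to $\mathcal F_0$, there are random messages $\mathsf m_0,\dots,\mathsf m_J$ and estimates $\hat z_t^k$ with these properties:

- $\mathsf m_0$ is constant, $\hat z_t^0=0$, and each message determines the preceding ones.
- $\hat z_t^k$ is measurable with respect to $\mathcal F_{t-1}^k$, where $\mathcal F_t^k=\mathcal F_t\vee\sigma(\mathsf m_k)$.
- The errors $r_t^k=|z_t-\hat z_t^k|$ and the conditional entropies $H_k=H(\mathsf m_k|\mathcal F_0)$ satisfy

$$\mathbb E\sum_t(r_t^k)^4\,\mathbf 1\{r_t^k>\delta_k\}\le C\eta n\delta_k^4, \tag{15}$$

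$$H_k\le C\ln(1/\eta)\sum_{j=1}^k(k-j+1)^2D_{\delta_j}(\mathcal G). \tag{16}$$

*Proof:* First fix a scale $\delta$ and $\rho\in(0,1)$, and write $D=D_\delta(\mathcal G)$. If $D=0$, the forecast of $\mathcal G$ never errs by more than $\delta$, and no message is needed.

Otherwise, mark each time independently with probability $\pi=\min\{1,D/(\rho n)\}$, and include the marks in $\mathcal F_0$. A tracker keeps a subclass containing $g$, initially $\mathcal G$. At a marked time, it passes to the appropriate subclass in (10) repeatedly, until its forecast is within $\delta$ of $z_t$. At an unmarked time it makes no change. Its message records these corrections, of which there are at most $D$.

Whether the uncorrected forecast errs by more than $\delta$ at time $t$ is independent of the mark at $t$. The expected number of such times is thus at most $D/\pi$. If $\pi=1$, all of them are corrected. In either case, at most $\rho n$ remain in expectation.

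Given $S$ marks, there are at most $2^D\binom{S+D}{D}$ messages. Since $\mathbb ES\le D/\rho$, Jensen's inequality bounds the conditional entropy by $D\ln[2e(1+1/\rho)]$.

For level $k$, run trackers with $\delta=\delta_j$ and $\rho=\eta32^{j-k}$, for $1\le j\le k$. Merge their forecasts to obtain $\hat z_t^k$. By (11), the left side of (15) is at most $\sum_{j\le k}(6\delta_j)^4\eta32^{j-k}n\le C\eta n\delta_k^4$. Let $\mathsf m_k$ collect all tracker messages of levels up to $k$. Adding their entropies gives (16). ∎

We use these messages in an information-theoretic chaining argument, in the spirit of [14]. For random sequences, write $\langle X,Y\rangle=\mathbb E\sum_tX_tY_t$, with norm $\|\cdot\|$. Given a function $\phi$, let $s_t=\pm1$ be the sign of $\mathbb E[\phi(z_t)|\mathcal F_t]-\mathbb E[\phi(z_t)|\mathcal F_{t-1}]$. Put $b_t^k=\mathbb E[s_t|\mathcal F_{t-1}^k]$. The variation to be bounded for the class $\phi(\mathcal G)$ is then

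$$\langle s-b^0,\phi(z)\rangle. \tag{17}$$

Orthogonality of conditional expectations, Pinsker's inequality, and the chain rule give, for $j\le k$,

$$\|b^k-b^j\|^2\le\|b^k-b^0\|^2\le2\sum_tI(\mathsf m_k;\mathcal F_t|\mathcal F_{t-1})\le2H_k. \tag{18}$$

Let $\Delta_t^k$ be defined like $\Delta_t$, but for the filtration $\mathcal F^k$. If $a_t$ and $a_t'$ are $\mathcal F_{t-1}^k$-measurable, then

$$\langle s-b^k,az+a'\rangle=\mathbb E\sum_ta_ts_t\Delta_t^k\le\mathbb E\sum_t|a_t||\Delta_t^k|. \tag{19}$$

The enlarged filtration defines another experiment for $\mathcal G$, so (14) applies to it.

### C. The Gain of a Corner

*Lemma 5:* If $\mathcal G=-\mathcal G$ and $0<\alpha\le1/4$, then

$$\Gamma_\alpha(|\mathcal G|)\le\Lambda_\alpha\Gamma_\alpha(\mathcal G),\qquad\Lambda_\alpha=C_2\sqrt{\frac{\ln(1/\alpha)}\alpha},$$

where $C_2$ is an absolute constant.

*Proof:* Normalize $\Gamma_\alpha(\mathcal G)=1$, and put $W=n^{1/2+\alpha}$ and $l=\ln(1/\alpha)$. Let $J$ be the least nonnegative integer with $2^{qJ}\ge n$, so that $n\delta_J\le W$. Apply Lemma 4 with $\eta=\alpha^2$. From (13), (16), and the identity $q/2-1=q\alpha$,

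$$\delta_k\sqrt{H_k}\le C\sqrt l\,n^\alpha4^{-\alpha(J-k)},\qquad k\le J. \tag{20}$$

Also $\|r^k\|\le C\delta_k\sqrt n$ by (15). Set $k_0=\max\{0,J-\lceil l/\alpha\rceil\}$, and split (17) at $b^{k_0}$.

*Coarse levels.* The difference $b^k-b^{k-1}$ is orthogonal to $|\hat z^{k-1}|$. Hence (18) and (20) give

$$\langle b^{k_0}-b^0,|z|\rangle=\sum_{k=1}^{k_0}\langle b^k-b^{k-1},|z|-|\hat z^{k-1}|\rangle\le C\sqrt l\,W\,\frac{4^{-l}}\alpha\le C\sqrt l\,W.$$

*Fine levels.* Define the sign estimates $\sigma_t^k=\operatorname{sgn}(\hat z_t^k)\mathbf 1\{|\hat z_t^k|>2\delta_k\}$. They satisfy

$$0\le|z|-\sigma^kz\le2\delta_k+2r^k. \tag{21}$$

With $a^k=\sigma^k-\sigma^{k-1}$, write

$$|z|=\sigma^{k_0}z+\sum_{k_0<k\le J}a^kz+(|z|-\sigma^Jz),$$

and pair each term with $s-b^{k_0}$. The first term contributes at most $W$ by (19). The last contributes at most $Cn\delta_J\le CW$ by (21).

Let $n_k$ be the expected number of times at which $a_t^k\ne0$. If $r_t^k\le\delta_k$ and $r_t^{k-1}\le\delta_{k-1}$, then $a_t^k\ne0$ requires $\delta_k<|z_t|\le6\delta_k$. Each time belongs to at most three such windows. By (15), each level has at most $C\eta n$ other times in expectation. Since $\eta(J-k_0)\le1$,

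$$\sum_{k_0<k\le J}(n_k+\eta n)\le Cn. \tag{22}$$

Relation (21) gives $|a^kz|\le6\delta_k+2r^k+2r^{k-1}$. Together with (15), this yields $\|a^kz\|^2\le C\delta_k^2(n_k+\eta n)$. Using (14) and (18)–(20),

$$\begin{aligned}\langle s-b^{k_0},a^kz\rangle&=\langle s-b^k,a^kz\rangle+\langle b^k-b^{k_0},a^kz\rangle\\&\le Cn^\alpha\big(1+\sqrt l\,4^{-\alpha(J-k)}\big)\sqrt{n_k+\eta n}.\end{aligned}$$

The squares of the factors in parentheses sum to at most $Cl/\alpha$. By (22) and the Cauchy–Schwarz inequality, these terms total at most $CW\sqrt{l/\alpha}$. ∎

### D. The Gain of a Smooth Activation

*Lemma 6:* Let $\mathcal G$ be bounded by one, and let $|f'|\le1$, $|f''|\le\beta$, and $f(0)=0$. For every integer $k_0\ge0$,

$$\Gamma_0(f(\mathcal G))\le(1+C\beta\delta_{k_0})\Gamma_0(\mathcal G)+C\sqrt{k_0^3D_{\delta_{k_0}}(\mathcal G)}.$$

*Proof:* Write $\Gamma=\Gamma_0(\mathcal G)$, and apply Lemma 4 with $\eta=1/4$ and $J>k_0$. By (13) and (16), $\sqrt{H_k}\le C\Gamma/\delta_k$. The tangent $T^k=f(\hat z^k)+f'(\hat z^k)(z-\hat z^k)$ differs from $f(z)$ by at most $\beta(r^k)^2/2$. Hence $\|f(z)-T^k\|\le C\beta\delta_k^2\sqrt n$. Decompose (17) as

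$$\langle b^{k_0}-b^0,f(z)\rangle+\langle s-b^{k_0},T^{k_0}\rangle+\sum_{k_0<k\le J}\langle s-b^{k_0},T^k-T^{k-1}\rangle+\langle s-b^{k_0},f(z)-T^J\rangle.$$

The first term is at most $\sqrt{2nH_{k_0}}$, and $H_{k_0}\le Ck_0^3D_{\delta_{k_0}}$. The second is at most $\Gamma\sqrt n$ by (19). The last tends to zero as $J\to\infty$.

In the $k$th summand, write $s-b^{k_0}=(s-b^k)+(b^k-b^{k_0})$. By (18), the second part contributes at most $C\beta\delta_k\Gamma\sqrt n$. For the first part, apply (19) with $a=f'(\hat z^k)-f'(\hat z^{k-1})$. By (15), the expected number of times with $|a_t|>u$ is at most $n\min\{1,C(\beta\delta_k/u)^4\}$. Integrating (14) over $u>0$ bounds this part by $C\beta\delta_k\Gamma\sqrt n$ as well. Summing over $k$ completes the proof. ∎

## VI. Closing the Loop

Let $\mathcal Y_\ell$ be the class of outputs obtained by starting (1) from rest and applying only the last $\ell$ inputs. Short histories are padded with zeros, and $\mathcal Y_0=\{0\}$. Any experiment involves finitely many histories, so $\Gamma_\alpha(\mathcal Y)\le\sup_\ell\Gamma_\alpha(\mathcal Y_\ell)$.

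Let $\mathcal Z_\ell$ consist of the functions $\mathbf a\mathbf h_{i-1}+\mathbf b\mathbf x_i$, where $(\mathbf a,\mathbf b)$ obeys (2) and $\mathbf h_{i-1}$ is such an $\ell$-step state. This class is symmetric, contains zero, and is bounded by one. By property 1) and (12),

$$\mathcal Y_{\ell+1}\subseteq\operatorname{conv}\big(\pm f(\mathcal Z_\ell)\big),\qquad\Gamma_\alpha(\mathcal Z_\ell)\le\theta\,\Gamma_\alpha(\mathcal Y_\ell)+\sqrt{2\ln2M}. \tag{23}$$

### A. Proof of Theorem 2b)

Since $f(z)=(1-\kappa/2)z+(\kappa/2)|z|$, we have

$$\pm f(\mathcal Z_\ell)\subseteq(1-\tfrac\kappa2)\mathcal Z_\ell+\tfrac\kappa2|\mathcal Z_\ell|-\tfrac\kappa2|\mathcal Z_\ell|.$$

Lemma 5 and (23) now give the feedback inequality

$$\Gamma_\alpha(\mathcal Y_{\ell+1})\le(1+\kappa\Lambda_\alpha)\Big(\theta\,\Gamma_\alpha(\mathcal Y_\ell)+\sqrt{2\ln2M}\Big).$$

Its loop gain is below one exactly when

$$\frac{\kappa\theta}{1-\theta}\,\Lambda_\alpha<1. \tag{24}$$

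This small gain condition selects the exponent. Put $\alpha=C_3\nu^2\ln(2/\nu)$, with $C_3=\max\{8C_2^2,2\}$.

Suppose $\alpha\le1/4$. Then $\nu<1$ and $\alpha\ge\nu^2$, so $\nu\Lambda_\alpha\le1/2$ and (24) holds. Hence $\Gamma_\alpha(\mathcal Y)\le C_{\theta,\lambda}\sqrt{\ln M}$. Since $q\le4$ and $q-2\le8\alpha$, (13) shows that each scale $\delta_k\ge1/M$ contributes at most $C_{\theta,\lambda}M^{8\alpha}\ln^2M$ in Lemma 3. Therefore

$$E\le C_{\theta,\lambda}M^{8\alpha}\ln^3M.$$

If $\alpha>1/4$, then (9) and Lemma 3 give $E\le C_\theta M^2\ln M$. In both cases $E\le M^{12\alpha}$ for large $M$. ∎

### B. Proof of Theorem 1

As $f$ is odd, $f(\mathcal Z_\ell)$ is symmetric. Lemma 6 with $k_0=0$ and (23) give $\Gamma_0(\mathcal Y_\ell)\le C_{\ell,\beta}\sqrt{\ln M}$ for each fixed $\ell$.

Choose $k_0$ so that $\theta'=\theta(1+C\beta\delta_{k_0})<1$, with $C$ as in Lemma 6. Then choose $L$ so that $\theta^L\le\delta_{k_0}/4$. For $\ell\ge L$, contraction of the state puts every member of $\mathcal Z_\ell$ within $\delta_{k_0}/4$ of a member of $\mathcal Z_L$. By (13),

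$$D_{\delta_{k_0}}(\mathcal Z_\ell)\le D_{\delta_{k_0}/2}(\mathcal Z_L)\le C_{\theta,\beta}\ln M.$$

Lemma 6 now yields, for $\ell\ge L$,

$$\Gamma_0(\mathcal Y_{\ell+1})\le\theta'\,\Gamma_0(\mathcal Y_\ell)+C_{\theta,\beta}\sqrt{\ln M}.$$

Thus $\Gamma_0(\mathcal Y)\le C_{\theta,\beta}\sqrt{\ln M}$. By (13), each of the $O(\ln M)$ scales $\delta_k\ge1/M$ contributes at most $C_{\theta,\beta}\ln M$ in Lemma 3. ∎

## VII. Inputs Known in Advance

We finally prove Theorem 3. For independent uniform signs $\epsilon_t$, let $R_\ell$ be the supremum, over fixed histories $\xi_1,\dots,\xi_n$, of the $L^r$-norm of $\sup_{g\in\mathcal Y_\ell}\sum_t\epsilon_tg(\xi_t)$.

The contraction principle [15, Sec. 4.2] states that applying a 1-Lipschitz function vanishing at zero to a class cannot increase the expectation of a convex nondecreasing function of such a supremum. As in [5], we apply it to $f$ and $-f$ before taking the $r$th root. With the sub-Gaussian maximal inequality for $\mathcal L$, this gives

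$$R_{\ell+1}\le2^{1/r}\Big(\theta R_\ell+C\sqrt{n(r+\ln M)}\Big).$$

Choose $r\ge1$ with $2^{1/r}\theta<1$. Then

$$\mathbb E\sup_{g\in\mathcal Y}\sum_{t=1}^n\epsilon_tg(\xi_t)\le C_\theta\sqrt{n\ln M}. \tag{25}$$

The ordinary fat-shattering dimension therefore satisfies $\operatorname{fat}_\delta(\mathcal Y)\le C_\theta\delta^{-2}\ln M$.

By [16], a $[-1,1]$-valued class on $n$ points has a uniform $\delta$-cover whose size has logarithm at most $C(1+\operatorname{fat}_{c\delta})\ln^2(2n/\delta)$. A plain grid gives the alternative bound $n\ln(C/\delta)$. The restriction of $\mathcal Y$ to the $n=N+1$ known histories thus has

$$D_\delta\le\min\big\{C_\theta\delta^{-2}\ln M\,\ln^2(2n/\delta),\ Cn\ln(2/\delta)\big\}.$$

Apply Lemma 3, using the first bound for $\delta_k\ge1/n$ and the second for the remaining scales. This proves Theorem 3. ∎

*Remark:* The bound (25) fails by a polynomial factor if $\xi_t$ may depend on earlier signs. Let $a_t$ be the output amplitudes in Section III-E, and let $E_0=\sum a_t^2$. Present the history that reads bit $t$ exactly $n_t=\lceil Ma_t^2/E_0\rceil$ times, and set $s_t$ to the majority of the corresponding signs. There are at most $2M$ presentations. By Khintchine's inequality, the expected correlation is at least $c\sum a_t\sqrt{n_t}\ge c\sqrt{ME_0}$. So, for the activation (4) and large $M$, the sequential Rademacher complexity at length $2M$ is at least $M^{1/2+c\nu^2}$, while the ordinary one is $O(\sqrt{M\ln M})$.

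## VIII. Concluding Remarks

Under the condition (2), smooth odd networks can be trained robustly with an initial charge that is nearly independent of their size. For rectifier networks the same condition leaves a power law. Its exponent is governed by $\nu$, which is the slope jump multiplied by the closed-loop gain $\theta/(1-\theta)$, capped at one.

The results have three limits. The two exponents in Theorem 2 differ by a constant and by the factor $\ln(2/\nu)$, and we do not know whether that factor is needed. The constants have not been optimized, so the lower bound is asymptotic and says little about networks of practical size. Finally, the upper bounds concern what causal algorithms can attain with unlimited computation; they make no claim about gradient methods.
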